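\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\dee}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\DeclareMathOperator{\LipO}{Lip_1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title[A quantitative duality for the steepest descent]{A sharp quantitative duality between the $W^{1,\infty}$ steepest descent and Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shape optimisation, $W^{1,\infty}$ descent, optimal transport, Kantorovich potential, quantitative stability}

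\begin{document}

\begin{abstract}
For star-shaped domains of fixed volume, Herbert showed that the largest descent available from a $1$-Lipschitz perturbation equals an Optimal Transport cost on the sphere.
We strengthen this identity by a remainder which measures the distance to the direction of steepest descent.
A first remainder estimate needs no further hypotheses.
If the volume-corrected shape derivative vanishes to order at most $k$, the duality gap controls the power $k+2$ of the error in a critical Lebesgue norm and the power $d+k$ of the uniform error.
We deduce that the direction, which is a Kantorovich potential for the distance cost, is H\"older stable from $L^p$ to $L^\infty$, with exponent $1/(k+1)$ for $p>d-1$.
Examples show that these exponents are optimal in every dimension.
We also obtain uniform rates of convergence for discrete and $p$-Laplace approximations of the direction.
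The sphere may be replaced by any closed connected Riemannian manifold.
\end{abstract}

\maketitle

\section{Introduction}
An algorithm for Shape Optimisation repeatedly moves a domain along a direction in which the objective decreases.
Deckelnick, Herbert and Hinze \cite{DHH22} proposed to take the steepest such direction in $W^{1,\infty}$, and the convergence of the resulting iteration is studied in \cite{DHH23,DHH26}.
Finding this direction amounts to minimising a linear functional over a ball of Lipschitz functions.
Neither the functional nor the ball is strictly convex.
It is therefore not clear that the direction is determined by the shape derivative, or that a numerical method comes close to it.

For star-shaped domains in $\R^d$ with a volume constraint, Herbert \cite[Theorem 4.2]{Her23}, following an observation in \cite{DHH22}, proved that the best slope is $-W$.
Here $W$ is the cost of transporting the positive part of the volume-corrected shape derivative $\rho$ to its negative part, with the distance on $\Sph^{d-1}$ as cost.
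This theorem identifies a value.
The error estimates in \cite{Her23}, one of which follows \cite{Bar20}, also compare values, and they give no bound on the error in the direction.

Our main contribution is a version of this theorem with a sharp remainder.
Let $J'(f)$ be the shape derivative at the radial function $f$, and let $g$ be a direction of steepest descent.
If $\rho$ vanishes to order at most $k>0$, in the sense of Definition \ref{def:nondeg}, we show in Theorem \ref{thm:main} that every admissible direction $v$ satisfies
\[
\langle J'(f),v\rangle\ \ge\ -W+c\left(\|v-g\|_{L^{q_*}}^{k+2}+\|\nabla(v-g)\|_{L^1}^{k+2}+\|v-g\|_{L^\infty}^{d+k}\right),
\]
where $q_*=(k+2)\frac{d-1}{d-2}$.
None of the exponents can be improved.
The hypothesis holds with $k=1$ if $\rho$ is $C^1$ and has zero as a regular value, and it holds for some $k$ if $\rho$ is analytic and the shape is not stationary.
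Nothing is assumed about the regularity of $g$ or the geometry of the transport.
The theorem also contains a local remainder which is valid for all the data allowed in \cite{Her23}.
In Theorem \ref{thm:stability} we use the same tools to find the optimal H\"older exponents for the dependence of $g$ on $J'(f)$.

In the language of Optimal Transport, these are coercivity and stability results for Kantorovich potentials.
For the quadratic cost, stability of potentials in $L^2$ is due to Delalande and M\'erigot \cite{DM23}, with extensions to manifolds in \cite{KLM25} and to metric measure spaces in \cite{HZ26}.
The costs $|x-y|^p$ with $p>1$ are treated in \cite{MT26}, and the diameter of the set of potentials is estimated in \cite{For26}.
The thesis \cite{Tso25}, whose full text was not available to us, concerns stability for Euclidean costs with $p\ge1$.
In \cite{DM23,KLM25,HZ26,MT26} the source is fixed and the cost is a power of the distance larger than one.
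In our problem the cost is the distance itself and both marginals vary.
Moreover, the marginals may have disconnected supports, and they touch along a set where their densities vanish.
To our knowledge, sharp estimates for the potential have not previously been obtained in this situation.

We work with the transport density $\sigma$ of \cite{EG99,BB01}.
That the duality gap controls $\int\sigma|\nabla(v-g)|^2$ is a direct consequence of the classical optimality conditions.
Upper bounds for $\sigma$ are well known \cite{DP02,FM02,San09}, but we require a lower bound, and $\sigma$ degenerates at the ends of the transport rays, whose location is unknown.
The key step is Proposition \ref{prop:density}: in every ball, the sublevel sets of $\sigma$ obey the same bound as those of the $(k+1)$-th power of the distance to a hypersurface.

\subsection*{Outline}
Section \ref{sec:shape} sets up the problem of steepest descent and discusses the order of vanishing of the shape derivative.
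Section \ref{sec:OT} contains the estimates for the transport density and the weighted inequality which follows from them.
These are combined in Section \ref{sec:main} to prove the quantitative duality, the stability of the direction and the error estimates.
The examples of Section \ref{sec:examples} show that the exponents in the two theorems are optimal.

\section{Shape Optimisation}\label{sec:shape}
Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $n=d-1\ge1$ and diameter $D$.
We write $\dist$ for its distance, $B(x,r)$ for open balls, $|A|$ for volume and $\mathcal M(M)$ for the finite signed measures.
Integrable functions are identified with measures.
We use that $|B(x,r)|\le Cr^n$ for all $r$, that $|B(x,r)|\ge cr^n$ for $r\le2D$, and the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\int_B|z-z_B|\le Cr\int_B|\nabla z|,\qquad B=B(x,r),\quad z\in W^{1,1}(M),
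\end{equation}
where $z_B$ is the mean over $B$; see \cite[Section 5.6]{SC02}.

\subsection{The direction of steepest descent}
Fix a continuous function $\vartheta>0$ on $M$, which represents the derivative of the volume, and let
\[
U:=\left\{v\in\LipO(M):\int_M\vartheta v=0\right\}.
\]
\begin{problem}\label{prob:descent}
Given $J'(f)\in\mathcal M(M)$, find $g\in U$ which minimises $\langle J'(f),\cdot\rangle$ over $U$.
\end{problem}
A solution exists by the Arzel\`a--Ascoli theorem.

\begin{example}
The setting of \cite{Her23} is $M=\Sph^{d-1}$ and $\vartheta=f^{d-1}$.
There $f>0$ is Lipschitz, and $J(f)$ is the objective evaluated on $\Omega_f=\{s\omega:\omega\in\Sph^{d-1},\ 0\le s<f(\omega)\}$.

More generally, let $M\subset\R^d$ be a hypersurface, $I$ an open interval and $\Psi\colon M\times I\to\R^d$ a smooth embedding.
One may take $\Omega_f$ to be the domain enclosed by $\{\Psi(\omega,f(\omega)):\omega\in M\}$, and $\vartheta(\omega)=|\det D\Psi(\omega,f(\omega))|$.
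This includes domains, such as solid tori, which are not star-shaped.
\end{example}

Define the volume-corrected derivative and its two parts by
\begin{equation}\label{eq:rho}
\rho:=J'(f)-\lambda^*\vartheta,\qquad \lambda^*:=\frac{\langle J'(f),1\rangle}{\int_M\vartheta},\qquad \mu:=\rho^+,\qquad\nu:=\rho^-.
\end{equation}
Then $\rho$ annihilates constants and agrees with $J'(f)$ on $U$, so $g$ minimises $\langle\rho,\cdot\rangle$ over all of $\LipO(M)$.
Let $\Pi(\mu,\nu)$ be the set of non-negative measures on $M\times M$ with marginals $\mu$ and $\nu$.
Kantorovich--Rubinstein duality gives
\begin{equation}\label{eq:link}
-\min_{v\in U}\langle J'(f),v\rangle=W:=\min_{\gamma\in\Pi(\mu,\nu)}\int\dist(x,y)\dee\gamma.
\end{equation}
On the sphere this is \cite[Theorem 4.2]{Her23}.
Our plans have mass $\mu(M)$; if probability measures are used, the cost must be multiplied by this mass.
The object of our study is the duality gap
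\[
E(v):=\langle\rho,v\rangle+W=\langle\rho,v-g\rangle\ge0,\qquad v\in\LipO(M).
\]

\subsection{The order of vanishing of the shape derivative}
The gap cannot determine the direction without some information on $\rho$, as the case $\rho=0$ shows.
For $a>0$, we say that $\rho$ is \emph{$a$-definite} on a ball if, as measures on that ball, either $\rho\ge a$ or $\rho\le-a$.

\begin{definition}\label{def:nondeg}
Let $k>0$.
We say that $\rho$ vanishes to order at most $k$ if there are $a,K>0$ for which the sets
\[
N_s:=\{x\in M:\rho\text{ is not $as^k$-definite on }B(x,s)\}
\]
satisfy
\begin{equation}\label{eq:nondeg}
|N_s\cap B(x,R)|\le KsR^{n-1}\qquad\text{for all }x\in M\text{ and }s,R>0.
\end{equation}
\end{definition}
The sets $N_s$ are open and increase with $s$.
After enlarging $K$, it suffices to check \eqref{eq:nondeg} for small $s$ with $s\le R$.
Unless stated otherwise, the constants $c,C>0$ below depend only on $M$, $\vartheta$, $k$, $a$ and $K$.

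\begin{example}\label{ex:interface}
Let $Z\subset M$ be a finite union of compact smooth hypersurfaces.
Suppose that on each component of $M\setminus Z$ either $\rho\ge a\dist(\cdot,Z)^k$ or $\rho\le-a\dist(\cdot,Z)^k$.
Then $N_s\subset\{\dist(\cdot,Z)<2s\}$, and so \eqref{eq:nondeg} holds.
Jumps, unbounded densities and singular parts are all allowed.
\end{example}

For differentiable data, the usual notion of order implies ours, however singular the zero set may be.

\begin{proposition}\label{prop:finiteType}
Let $k\ge1$ be an integer and $\rho\in C^k(M)$.
Suppose that at each point some derivative of $\rho$ of order between $0$ and $k$ is non-zero.
Then $\rho$ vanishes to order at most $k$.
\end{proposition}
\begin{proof}
In this proof the constants may depend on $\rho$.
By compactness it suffices to estimate, for small $s$, the part of $N_s$ in a neighbourhood of a given point $x_0$.
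Let $m\le k$ be the order of the first non-zero derivative at $x_0$.
The case $m=0$ is clear, so let $m\ge1$ and work in a chart.

The unit vectors $e$ with $\partial_e^m\rho(x_0)\ne0$ form a non-empty open set.
We may therefore choose finitely many of them, $e_i$, such that $\max_i|P(e_i)|$ is a norm on the homogeneous polynomials $P$ of each degree $j\le m$.
On a small Euclidean ball $Q$ about $x_0$ we have $|\partial^m_{e_i}\rho|\ge c$ for all $i$.
By Rolle's theorem, the functions $\partial_{e_i}^j\rho$, $0\le j<m$, have at most $m^2$ zeros in total on each chord of $Q$ parallel to $e_i$.
For small $\ell$, call $x\in\frac12Q$ \emph{bad} if, for some $i$, the segment $x+[-\ell,\ell]e_i$ contains such a zero.
By Fubini's theorem, the bad points in a ball of radius $R$ have measure at most $C\ell R^{n-1}$.

Suppose that $x$ is not bad.
Set $\psi(t)=\rho(x+te_i)$, $I_j=[-2^{j-m}\ell,2^{j-m}\ell]$ and $b_j=\min_{I_j}|\psi^{(j)}|$.
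We have $b_m\ge c$ and $\max_{I_m}|\psi^{(m)}|\le Cb_m$.
Let $j<m$ and assume $\max_{I_{j+1}}|\psi^{(j+1)}|\le Cb_{j+1}$.
On $I_{j+1}$ the function $|\psi^{(j)}|$ is positive and monotone, with slope of size between $b_{j+1}$ and $Cb_{j+1}$.
Hence $b_j\ge2^{j-m}\ell b_{j+1}$ and $\max_{I_j}|\psi^{(j)}|\le b_j+C\ell b_{j+1}\le Cb_j$.
Downward induction and the choice of the $e_i$ give
\[
|\rho(x)|\ge c\ell^m,\qquad \ell^j|D^j\rho(x)|\le C|\rho(x)|\quad(j\le m).
\]
Taylor's formula now yields $|\rho(x+y)-\rho(x)|\le C\epsilon|\rho(x)|$ for $|y|\le\epsilon\ell$ and $\epsilon\le1$.
Fixing $\epsilon$ small, we find that $\rho$ is $c\ell^k$-definite on a ball about $x$ of radius $s$ proportional to $\ell$.
Thus, for a suitable $a$, every point of $N_s\cap\frac12Q$ is bad.
\end{proof}

\begin{example}
Consider the Poisson problem with tracking functional from \cite[Example 2.2]{Her23}, with analytic data and analytic $f$.
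The state and the adjoint state are analytic up to the boundary \cite{MN57}, so Hadamard's boundary formula shows that $\rho$ is analytic on $\Sph^{d-1}$.
Either $\rho=0$, in which case the shape is stationary, or by compactness Proposition \ref{prop:finiteType} applies for some $k$.
\end{example}

\section{Optimal Transport and the transport density}\label{sec:OT}
Fix a solution $g$ of Problem \ref{prob:descent} and an optimal plan $\gamma$ in \eqref{eq:link}.
Since $E(g)=0$, we have $g(y)-g(x)=\dist(x,y)$ for $\gamma$-almost every $(x,y)$.

A \emph{ray of length $\ell$} is a unit speed geodesic $\zeta\colon[0,\ell]\to M$ with $g(\zeta(\ell))-g(\zeta(0))=\ell$.
We do not require rays to be maximal.
A ray is a minimising geodesic, and $g$ increases along it at unit rate.
Therefore $\dot\zeta(s)=\nabla g(\zeta(s))$ whenever $g$ is differentiable at $\zeta(s)$, the end points included.
Let $\mathcal D$ be the Borel set where $g$ is differentiable and $|\nabla g|=1$, and put
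\[
T_sx:=\exp_x(s\nabla g(x)),\qquad x\in\mathcal D,\quad s\in\R.
\]
Every ray through $x\in\mathcal D$ is a piece of the curve $s\mapsto T_sx$.

Choose, in a Borel manner, a unit speed minimising geodesic $\zeta_{x,y}$ from $x$ to $y$.
This is a ray for $\gamma$-almost every $(x,y)$.
Define the finite measure
\[
\Sigma(A):=\int\!\!\int_0^{\dist(x,y)}1_A(\zeta_{x,y}(s))\dee s\dee\gamma(x,y),
\]
and let $\sigma$ be the density of its absolutely continuous part.
We start with two standard facts.

\begin{lemma}\label{lem:gap}
For every $v\in\LipO(M)$ we have $\int_M\sigma|\nabla(v-g)|^2\le2E(v)$.
\end{lemma}
\begin{proof}
Let $e=\frac12|\nabla v-\nabla g|^2$ where both functions are differentiable, and $e=0$ elsewhere.
Along a ray $\zeta$ we have $1-(v\circ\zeta)'\ge e\circ\zeta$ almost everywhere.
Indeed, the left side is non-negative, and it equals $1-\nabla v\cdot\nabla g\ge e$ at the points of differentiability.
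Integration gives
\[
E(v)=\int\big(\dist(x,y)+v(x)-v(y)\big)\dee\gamma\ge\int e\dee\Sigma\ge\int_M\sigma e.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:short}
There is $\Lambda=\Lambda(M)$ such that any two rays $\zeta_1,\zeta_2$ of the same length $\ell$ satisfy
\[
\max_{0\le t\le\ell}\dist(\zeta_1(t),\zeta_2(t))\le\Lambda\dist(\zeta_1(s),\zeta_2(s))\qquad\text{for }\ell/4\le s\le3\ell/4.
\]
\end{lemma}
\begin{proof}
Mather's shortening lemma \cite[Corollary 8.2]{Vil09} gives this conclusion for minimising geodesics from $x_i$ to $y_i$ in a compact manifold, provided that
\[
\dist(x_1,y_1)^2+\dist(x_2,y_2)^2\le\dist(x_1,y_2)^2+\dist(x_2,y_1)^2.
\]
For our rays the left side is $2\ell^2$.
The condition holds because
\[
\dist(x_1,y_2)+\dist(x_2,y_1)\ge g(y_2)-g(x_1)+g(y_1)-g(x_2)=2\ell.\qedhere
\]
\end{proof}

Thus, in a family of rays of length $\ell$, each end point is a $\Lambda$-Lipschitz function of the point at time $s$.
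The set of initial points, and likewise the set of final points, has outer measure at most $\Lambda^n$ times that of the set of points at time $s$.

\subsection{Lower bounds for the transport density}
We first show that $\sigma$ is large at points which have a long ray behind them, and that most points have such a ray.
The second of these steps quantifies a known argument for the negligibility of the end points of rays, see \cite{BC13}.

\begin{lemma}\label{lem:local}
Suppose that $\rho$ is $b$-definite on $B(x_0,6r)$.
Then, with $C=C(M)$,
\[
|\{\sigma<\tau\}\cap B(x_0,r)|\le C\frac{\tau}{b}\,r^{n-1}\qquad\text{for all }\tau>0.
\]
\end{lemma}
\begin{proof}
Replacing $(\rho,g)$ by $(-\rho,-g)$ and reversing all rays leaves $\Sigma$ unchanged.
We may therefore assume that $\mu\ge b$ and $\nu=0$ on $B(x_0,6r)$.
Then $\dist(x,y)\ge4r$ for $\gamma$-almost every $(x,y)$ with $x\in B(x_0,2r)$.
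By Rademacher's theorem and $\mu\ge b$, the set
\[
X:=\{x\in B(x_0,2r)\cap\mathcal D:g(T_{4r}x)=g(x)+4r\}
\]
has full measure in $B(x_0,2r)$.
Moreover, for every Borel set $A$,
\begin{equation}\label{eq:push}
\Sigma(A)\ge b\int_0^{4r}|\{x\in X:T_sx\in A\}|\dee s.
\end{equation}
For $0<t\le r$, split $X\cap B(x_0,r)$ into
\[
X_t:=\{z\in X\cap B(x_0,r):g(T_{-t}z)=g(z)-t\}
\]
and its complement $Y_t$.
The images of sets used below are Borel, since by Lemma \ref{lem:short} they are images under injective Borel maps.

Let $A\subset X_t$ be Borel and $s\in[t/4,3t/4]$.
Lemma \ref{lem:short}, applied to the rays from $T_{-t}z$ to $z\in A$, gives $|T_{-s}A|\ge\Lambda^{-n}|A|$.
Since $T_{-s}A\subset B(x_0,2r)$, almost every $x\in T_{-s}A$ lies in $X$, and for such $x$ we have $T_sx\in A$.
Hence \eqref{eq:push} gives $\Sigma(A)\ge\frac12\Lambda^{-n}bt|A|$, and so
\begin{equation}\label{eq:sigmaLower}
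\sigma\ge\tfrac12\Lambda^{-n}bt\qquad\text{a.e. in }X_t.
\end{equation}

Now let $s\in[r,3r]$.
Lemma \ref{lem:short}, applied to the rays from $z\in Y_t$ to $T_{4r}z$, gives $|T_sY_t|\ge\Lambda^{-n}|Y_t|$.
Suppose that $T_sz=T_{s'}z'$ with $z,z'\in Y_t$ and $s+t\le s'\le3r$, and that $g$ is differentiable at this point.
The two rays then have the same velocity there.
It follows that $z$ lies on the ray from $z'$, at time $s'-s\ge t$, which contradicts $z\notin X_t$.
The sets $T_{r+jt}Y_t$, for integers $0\le j\le2r/t$, are therefore disjoint up to null sets.
There are at least $2r/t$ of them and they lie in $B(x_0,4r)$, so
\begin{equation}\label{eq:ends}
|Y_t|\le Ctr^{n-1}.
\end{equation}

Take $t=2\Lambda^n\tau/b$.
If $t\le r$, the claim follows from \eqref{eq:sigmaLower} and \eqref{eq:ends}.
If $t>r$, it follows from $|B(x_0,r)|\le Ctr^{n-1}$.
\end{proof}

Near the set where $\rho$ changes sign, the rays may be arbitrarily short.
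We deal with this by summing Lemma \ref{lem:local} over scales.

\begin{proposition}\label{prop:density}
If $\rho$ vanishes to order at most $k$, then
\[
|\{\sigma<\tau\}\cap B(x,R)|\le C\tau^{\frac1{k+1}}R^{n-1}\qquad\text{for all }x\in M\text{ and }\tau,R>0.
\]
In particular, $\sigma>0$ almost everywhere.
\end{proposition}
\begin{proof}
Write $B=B(x,R)$ and $s_j=2^j\tau^{1/(k+1)}$.
If $s_0\ge R$, the claim follows from $|B|\le CR^n$.
Otherwise let $m$ be the largest index with $s_m\le R$.
The ball $B$ is the union of $B\cap N_{s_0}$, whose measure is at most $Ks_0R^{n-1}$, and the sets
\[
A_j:=(B\cap N_{2s_j})\setminus N_{s_j}\quad(0\le j<m),\qquad A_m:=B\setminus N_{s_m}.
\]
If $A_j\ne\emptyset$ then $s_j\le D$, because $\rho(M)=0$.

Choose a maximal $s_j/6$-separated subset of $A_j$.
The balls of radius $s_j/12$ about its points are disjoint and lie in $B(x,2R)$.
For $j<m$ they also lie in $N_{4s_j}$.
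Indeed, if $z'$ is such a point and $\dist(z,z')<s_j/12$, then $B(z',2s_j)\subset B(z,4s_j)$, so that $z\notin N_{4s_j}$ would imply $z'\notin N_{2s_j}$.
The number of points is thus at most $C(R/s_j)^{n-1}$; this follows from \eqref{eq:nondeg} if $j<m$, and from $s_m>R/2$ if $j=m$.

The balls of radius $s_j/6$ about these points cover $A_j$, and Lemma \ref{lem:local} applies to each of them with $b=as_j^k$.
Since $k>0$,
\[
\sum_{j=0}^m|\{\sigma<\tau\}\cap A_j|\le CR^{n-1}\tau\sum_{j\ge0}s_j^{-k}\le CR^{n-1}\tau^{\frac1{k+1}}.\qedhere
\]
\end{proof}

\subsection{A weighted inequality for level sets}
In this subsection $\rho$ vanishes to order at most $k$.
For a continuous $w\in W^{1,1}(M)$, set
\[
H(w):=\sigma|\nabla w|^2+1_{\{|\nabla w|>3\}}|\nabla w|.
\]
The second term vanishes for the difference of two $1$-Lipschitz functions.
It is included for the sake of the $p$-Laplace approximation.

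\begin{lemma}\label{lem:ball}
Let $B$ be a ball of radius $R$ and $X:=R^{1-n}\int_BH(w)$.
Then
\[
R^{1-n}\int_B|\nabla w|\le CX^{\frac1{k+2}}+X.
\]
The last term may be omitted if $|\nabla w|\le3$.
\end{lemma}
\begin{proof}
Let $\phi=1_{\{|\nabla w|\le3\}}|\nabla w|$ and $I=R^{1-n}\int_B\phi$.
We must show that $I^{k+2}\le CX$, and may assume $I>0$.
Put $\beta=1/(k+1)<1$.
Proposition \ref{prop:density}, applied to the sets $\{2^j\tau\le\sigma<2^{j+1}\tau\}$ for $j\ge0$, gives
\[
\int_{B\cap\{\sigma\ge\tau\}}\sigma^{-1}\le C\tau^{\beta-1}R^{n-1}.
\]
Using $\phi\le3$ on $\{\sigma<\tau\}$ and the Cauchy--Schwarz inequality elsewhere, we obtain
\[
I\le C_1\tau^\beta+C(\tau^{\beta-1}X)^{1/2}.
\]
The choice $C_1\tau^\beta=I/2$ yields $I^2\le CI^{-k}X$.
\end{proof}

We pass from balls to level sets by Hedberg's maximal function argument \cite{Hed72}.

\begin{lemma}\label{lem:level}
Let $t\in\R$ and $\delta>0$ be such that $|\{w>t\}|\le|M|/2$ and $\{w>t+\delta\}\neq\emptyset$.
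Then
\[
\min\{\delta,\delta^{k+2}\}\,|\{w>t+\delta\}|^{\frac{n-1}n}\le C\int_{\{t<w<t+\delta\}}H(w).
\]
\end{lemma}
\begin{proof}
Let $z=\min\{(w-t)^+,\delta\}$ and $G=H(z)$.
The integral on the right is $\|G\|_{L^1}$, which we may assume finite.
Fix $x$ with $w(x)>t+\delta$, so that $z(x)-z_M\ge\delta/2$.
If $n=1$, then $\delta/2\le\int_M|\nabla z|$, and Lemma \ref{lem:ball} with $B=M$ finishes the proof.

Let $n\ge2$.
For $j\ge0$ put $R_j=2^{1-j}D$, $B_j=B(x,R_j)$ and $X_j=R_j^{1-n}\int_{B_j}G$.
Since $B_0=M$, inequality \eqref{eq:poincare} and Lemma \ref{lem:ball} give
\[
\frac\delta2\le\sum_{j\ge0}|z_{B_{j+1}}-z_{B_j}|\le C\sum_{j\ge0}\left(X_j^{\frac1{k+2}}+X_j\right).
\]
In particular $\|G\|_{L^1}>0$.
If $G^*$ is the Hardy--Littlewood maximal function of $G$, then
\[
X_j\le C\min\{R_jG^*(x),\,R_j^{1-n}\|G\|_{L^1}\}.
\]
Split the sum at the radius where these two bounds agree.
Summing the geometric series gives $\delta\le C(Y^{1/(k+2)}+Y)$, where $Y=G^*(x)^{(n-1)/n}\|G\|_{L^1}^{1/n}$.
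Hence $Y\ge c\delta_*$ with $\delta_*=\min\{\delta,\delta^{k+2}\}$, which means that
\[
G^*\ge c\,\delta_*^{\frac n{n-1}}\|G\|_{L^1}^{-\frac1{n-1}}\qquad\text{on }\{w>t+\delta\}.
\]
The weak $L^1$ bound for $G^*$ gives $|\{w>t+\delta\}|\le C(\|G\|_{L^1}/\delta_*)^{n/(n-1)}$.
\end{proof}

\section{The steepest descent and the duality gap}\label{sec:main}
\subsection{Duality with a remainder}
We can now strengthen \eqref{eq:link}.
Recall that $n=d-1$.

\begin{theorem}\label{thm:main}
Let $J'(f)\in\mathcal M(M)$, let $\rho$ and $W$ be given by \eqref{eq:rho} and \eqref{eq:link}, and let $g$ solve Problem \ref{prob:descent}.
The following statements hold for every $v\in U$.
\begin{enumerate}
\item[(i)] If $B_i=B(x_i,r_i)$ are disjoint balls and $\rho$ is $b_i$-definite on $B(x_i,6r_i)$, then
\begin{equation}\label{eq:mainLocal}
\langle J'(f),v\rangle\ge-W+c\sum_ib_ir_i^{1-n}\left(\int_{B_i}|\nabla(v-g)|^2\right)^2.
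\end{equation}
If $\rho$ is a Lipschitz function with constant $L>0$, then
\begin{equation}\label{eq:mainLip}
\langle J'(f),v\rangle\ge-W+\frac cL\left(\int_M|\rho|\,|\nabla(v-g)|^2\right)^2.
\end{equation}
In both inequalities $c$ depends only on $M$.
\item[(ii)] If $\rho$ vanishes to order at most $k$, then $g$ is unique and
\begin{equation}\label{eq:main}
\langle J'(f),v\rangle\ge-W+c\left(\|v-g\|_{L^{q_*}}^{k+2}+\|\nabla(v-g)\|_{L^1}^{k+2}+\|v-g\|_{L^\infty}^{d+k}\right),
\end{equation}
where $q_*=(k+2)\frac{d-1}{d-2}$ for $d\ge3$ and $q_*=\infty$ for $d=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $w=v-g$ and $E=E(v)=\langle J'(f),v\rangle+W$.
Then $|\nabla w|\le2$, and $\int_MH(w)\le2E$ by Lemma \ref{lem:gap}.

(i) Let $\rho$ be $b$-definite on $B(x,6r)$ and write $B=B(x,r)$.
By Lemma \ref{lem:local},
\[
\int_B|\nabla w|^2\le C\frac\tau br^{n-1}+\frac1\tau\int_B\sigma|\nabla w|^2\qquad\text{for all }\tau>0.
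\]
Optimising in $\tau$ gives
\begin{equation}\label{eq:oneBall}
br^{1-n}\left(\int_B|\nabla w|^2\right)^2\le C\int_B\sigma|\nabla w|^2,
\end{equation}
and \eqref{eq:mainLocal} follows by summation.

Now let $\rho$ be Lipschitz and put $r(x)=|\rho(x)|/(12L)\le D/12$.
If $\rho(x)\neq0$, then $\rho/\rho(x)\in[\frac12,\frac32]$ on $B(x,6r(x))$, so \eqref{eq:oneBall} holds on $B(x,r(x))$ with $b=6Lr(x)$.
By Vitali's lemma, $\{\rho\ne0\}$ is covered by balls $B_i=B(x_i,r_i)$, $r_i=r(x_i)$, such that the balls $B(x_i,r_i/5)$ are disjoint.
Balls $B_i$ which meet have comparable radii, so their overlap is bounded.
Therefore
\[
\int_M|\rho||\nabla w|^2\le C\sum_i(Lr_i^n)^{1/2}\left(\int_{B_i}\sigma|\nabla w|^2\right)^{1/2}\le C(LE)^{1/2},
\]
which is \eqref{eq:mainLip}.

(ii) Lemma \ref{lem:ball} with $B=M$ gives $\|\nabla w\|_{L^1}^{k+2}\le CE$.
Since $\int\vartheta w=0$, the function $w$ has a zero.
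For $n=1$ this gives $\|w\|_{L^\infty}\le\|\nabla w\|_{L^1}$, and \eqref{eq:main} follows.

For $n\ge2$ we use Maz'ya's truncation method, see \cite{HK00}.
Let $t_0$ be a median of $w$ and put $u=(w-t_0)^+\le2D$.
Lemma \ref{lem:level} with $t=t_0+2^j$ and $\delta=2^j$ gives
\[
2^{j(k+2)}|\{u>2^{j+1}\}|^{\frac{n-1}n}\le CE_j,\qquad E_j:=\int_{\{2^j<u<2^{j+1}\}}\sigma|\nabla w|^2,
\]
for all $j\in\mathbb Z$; note that the left side vanishes unless $2^j\le D$.
Hence
\[
\int_Mu^{q_*}\le C\sum_j2^{jq_*}|\{u>2^{j+1}\}|\le C\sum_jE_j^{\frac n{n-1}}\le CE^{\frac n{n-1}}.
\]
The same argument applies to $-w$, so $\|w-t_0\|_{L^{q_*}}^{k+2}\le CE$.
From $\int\vartheta w=0$ we get $|t_0|\le C\|w-t_0\|_{L^1}$, and thus $\|w\|_{L^{q_*}}^{k+2}\le CE$.

Finally, let $S=\|w\|_{L^\infty}\le2D$.
We have $|w|\ge S/2$ on a ball of radius $S/4$, so $\|w\|_{L^{q_*}}^{k+2}\ge cS^{k+2+n-1}=cS^{d+k}$.
This proves \eqref{eq:main}.
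Uniqueness follows by taking $v$ to be a second minimiser.
\end{proof}

By H\"older's inequality and interpolation, \eqref{eq:main} implies
\begin{equation}\label{eq:allq}
\|v-g\|_{L^q}\le CE(v)^{\alpha_q},\qquad\alpha_q:=\min\left\{\frac1{k+2},\frac{1+n/q}{d+k}\right\},\qquad1\le q\le\infty.
\end{equation}

\begin{remark}
Every $\gamma'\in\Pi(\mu,\nu)$ satisfies $E(v)\le\langle J'(f),v\rangle+\int\dist\dee\gamma'$.
A feasible direction and a feasible plan thus give an a posteriori bound for the uniform error in the direction, whichever algorithm produced them.
\end{remark}

\subsection{Stability of the direction of steepest descent}
In practice $J'(f)$ is only known approximately.
The next result makes no assumption on the order of vanishing of the approximation.

\begin{theorem}\label{thm:stability}
Suppose that $\rho$ vanishes to order at most $k$.
Let $\xi\in\mathcal M(M)$ and let $\tilde g$ be any minimiser of $\langle J'(f)+\xi,\cdot\rangle$ over $U$.
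Then, with $\|\xi\|_*:=\sup_{v\in U}\langle\xi,v\rangle$,
\begin{equation}\label{eq:stabWeak}
\|\tilde g-g\|_{L^\infty}\le C\|\xi\|_*^{\frac1{d+k}}\qquad\text{and}\qquad\|\tilde g-g\|_{L^\infty}\le C\|\xi\|_{\mathcal M}^{\frac1{n+k}}.
\end{equation}
If $\xi\in L^p(M)$ with $1\le p\le\infty$ and $p\ne n$, then
\begin{equation}\label{eq:stabLp}
\|\tilde g-g\|_{L^\infty}\le C_p\|\xi\|_{L^p}^{\frac1{k+\max\{1,n/p\}}}.
\end{equation}
For $p=n$, \eqref{eq:stabLp} holds with the additional factor $\log(2+1/\|\xi\|_{L^n})$.
\end{theorem}

For large $p$, \eqref{eq:stabLp} is stronger than what one obtains by inserting $\tilde g$ into \eqref{eq:main}.
We prove it by working between level sets, in the manner of Stampacchia \cite{Sta65}.
Given a continuous $w\in W^{1,1}(M)$ with median $t_0$, define for $j\geq0$
\[
t_j:=\min\{t\ge t_0:|\{w>t\}|\le2^{-j-1}|M|\},\qquad\delta_j:=t_{j+1}-t_j.
\]
Then $\sum_j\delta_j=\max w-t_0$.
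Since $|\{w>t\}|>2^{-j-2}|M|$ for $t_0\le t<t_{j+1}$, Lemma \ref{lem:level} and a limit in $\delta$ give
\begin{equation}\label{eq:quantile}
\min\{\delta,\delta^{k+2}\}\le C2^{j(1-\frac1n)}\int_{\{t<w<t+\delta\}}H(w)\qquad\text{if }t_j\le t<t+\delta\le t_{j+1}.
\end{equation}
If $w$ is $2$-Lipschitz, then $\delta\le2D$ and the left side may be replaced by $\delta^{k+2}$.
In that case $\{w>t_j\}$ contains a ball of radius $(\max w-t_j)/2$, so we also have
\begin{equation}\label{eq:tail}
\max w-t_0\le\sum_{i<j}\delta_i+C2^{-j/n}\qquad\text{for all }j\ge0.
\end{equation}
In each application below, $w$ has a zero and the argument applies equally to $-w$.
A bound for $\max w-t_0$ is therefore enough to bound $\|w\|_{L^\infty}$.

\begin{proof}[Proof of Theorem \ref{thm:stability}]
Let $w=\tilde g-g$.
The minimality of $\tilde g$ gives $E(\tilde g)\le-\langle\xi,w\rangle$.
This is at most $2\|\xi\|_*$, and also at most $\|\xi\|_{\mathcal M}\|w\|_{L^\infty}$.
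Hence \eqref{eq:stabWeak} follows from \eqref{eq:main}.

Let $\tilde\rho$ be obtained from $J'(f)+\xi$ as in \eqref{eq:rho}, so that $\tilde g$ minimises $\langle\tilde\rho,\cdot\rangle$ over $\LipO(M)$.
Let $z=\min\{(w-t)^+,\delta\}$.
Both $g+z$ and $\tilde g-z$ lie in $\LipO(M)$, because their gradients equal $\nabla g$ or $\nabla\tilde g$ at almost every point.
Lemma \ref{lem:gap}, applied to $g+z$, gives $\int\sigma|\nabla z|^2\le2\langle\rho,z\rangle$.
Comparing $\tilde g$ with $\tilde g-z$ gives $\langle\tilde\rho,z\rangle\le0$.
Thus
\begin{equation}\label{eq:truncated}
\int_{\{t<w<t+\delta\}}H(w)\le2|\langle\rho-\tilde\rho,z\rangle|.
\end{equation}
For truncations $z$ of $-w$, the same inequality follows from using $g-z$ and $\tilde g+z$.

Put $\eta=\|\xi\|_{L^p}$, so that $\|\rho-\tilde\rho\|_{L^p}\le C\eta$.
We may assume $0<\eta<1$.
For $t=t_j$ and $\delta=\delta_j$, the right side of \eqref{eq:truncated} is at most $C\eta\delta_j2^{-j(1-1/p)}$.
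By \eqref{eq:quantile},
\[
\delta_j^{k+1}\le C\eta\,2^{j(\frac1p-\frac1n)}.
\]
If $p>n$, summation over $j$ proves \eqref{eq:stabLp}.
If $p\le n$, let $\epsilon=\eta^{1/(k+n/p)}$ and use \eqref{eq:tail} with the smallest $j$ for which $2^{-j/n}\le\epsilon$.
For $p<n$ we have
\[
\sum_{i<j}\delta_i\le C_p\big(\eta\,\epsilon^{1-n/p}\big)^{\frac1{k+1}}=C_p\epsilon.
\]
For $p=n$ the sum is at most $Cj\epsilon\le C\epsilon\log(2+1/\eta)$.
\end{proof}

\subsection{Numerical analysis}
In this subsection $\rho\in L^\infty(M)$ vanishes to order at most $k$, and constants may also depend on $\|\rho\|_{L^\infty}$.

We begin with the discrete transport problem.
For $0<h<1$, let $P_h$ be a Borel map from $M$ to a finite set of nodes in $M$ with $\dist(x,P_hx)\le h$, and put $\rho_h=(P_h)_\#\rho$.
Let $g_h$ be any minimiser of $\langle\rho_h,\cdot\rangle$ over $U$.
One obtains such a function by solving the dual transport problem on the nodes, taking any $1$-Lipschitz extension and adding a constant.

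\begin{proposition}\label{prop:discrete}
In every dimension, $\|g_h-g\|_{L^\infty}+\|\nabla(g_h-g)\|_{L^1}\le Ch^{\frac1{k+2}}$.
\end{proposition}
\begin{proof}
Let $w=g_h-g$.
We have $E(g_h)\le\langle\rho-\rho_h,w\rangle\le Ch$, so the gradient bound follows from \eqref{eq:main}.

Inequality \eqref{eq:truncated} holds with $\tilde\rho=\rho_h$.
If $\delta_j>2h$, we apply it with $t=t_j+2h$ and $\delta=\delta_j-2h$.
The function $z-z\circ P_h$ is bounded by $2h$ and vanishes outside $\{w>t_j\}$.
Hence $|\langle\rho-\rho_h,z\rangle|\le Ch2^{-j}$, and \eqref{eq:quantile} gives
\[
\delta_j\le2h+C(h2^{-j/n})^{\frac1{k+2}}\qquad\text{for all }j.
\]
Now \eqref{eq:tail}, with the smallest $j$ for which $2^{-j/n}\le h$, yields
\[
\max w-t_0\le Ch^{\frac1{k+2}}+Ch\log(2/h)\le Ch^{\frac1{k+2}}.\qedhere
\]
\end{proof}

For $d=2$, the same bound holds for the finite element direction of \cite{Her23}, since its gap is $O(h)$ by \cite[Proposition 4.3]{Her23}.

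We turn to the $p$-Laplace relaxation used in the experiments of \cite{Her23}.
For $p>\max\{n,3\}$, let $g_p$ minimise
\[
\langle J'(f),v\rangle+\frac1p\int_M|\nabla v|^p\qquad\text{over }v\in W^{1,p}(M)\text{ with }\int_M\vartheta v=0.
\]
In Euclidean domains, subsequences of such solutions are known to converge to a Kantorovich potential \cite{EG99,Bun21}.
We obtain a rate.

\begin{proposition}\label{prop:pLaplace}
In every dimension, $\|g_p-g\|_{L^\infty}+\|\nabla(g_p-g)\|_{L^1}\le Cp^{-\frac1{k+2}}$.
\end{proposition}
\begin{proof}
We first bound $\Sigma$ from above by cutting each $\zeta_{x,y}$ at its midpoint, as in \cite{San09}.
The first halves contribute
\[
\int_0^{D/2}\gamma\big(\{(x,y):\dist(x,y)\ge2s,\ \zeta_{x,y}(s)\in A\}\big)\dee s
\]
to $\Sigma(A)$.
By Lemma \ref{lem:short}, the initial points of the rays of length $2s$ with midpoint in $A$ form a set of outer measure at most $\Lambda^n|A|$.
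The integrand is therefore at most $\Lambda^n\|\rho\|_{L^\infty}|A|$.
The second halves are treated symmetrically.
Thus $\Sigma$ is absolutely continuous, and $\sigma\le\bar\sigma:=1+D\Lambda^n\|\rho\|_{L^\infty}$.

It follows that $\Sigma$-almost every point lies in $\mathcal D$.
As $\sigma>0$ almost everywhere, $|\nabla g|=1$ almost everywhere.
Moreover, for $\phi\in C^1(M)$,
\[
-\langle\rho,\phi\rangle=\int(\phi(y)-\phi(x))\dee\gamma=\int_M\sigma\nabla g\cdot\nabla\phi,
\]
and by density this holds for $\phi\in W^{1,p}(M)$.
With $\kappa=|\nabla g_p|^{p-2}$, the Euler--Lagrange equation for $g_p$ becomes
\[
\int_M(\kappa\nabla g_p-\sigma\nabla g)\cdot\nabla\phi=0\qquad\text{for all }\phi\in W^{1,p}(M).
\]

Put $w=g_p-g$.
Almost everywhere,
\[
(\kappa+\sigma)|\nabla w|^2=2(\kappa\nabla g_p-\sigma\nabla g)\cdot\nabla w+(\sigma-\kappa)(|\nabla g_p|^2-1).
\]
The left side is at least $H(w)$, because $|\nabla w|>3$ implies $\kappa\ge1$.
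We claim that the last term is at most $C/p$.
Where $|\nabla g_p|\le1$, it is at most $|\nabla g_p|^{p-2}(1-|\nabla g_p|^2)\le2/p$.
Where $|\nabla g_p|>1$, it is positive only if $\kappa<\bar\sigma$, and then it is at most $\bar\sigma(\bar\sigma^{2/(p-2)}-1)\le C/p$.

Testing the equation with $w$ and with its truncations now gives $\int_AH(w)\le C|A|/p$, both for $A=M$ and for $A=\{t<w<t+\delta\}$.
The first choice and Lemma \ref{lem:ball} give the gradient bound.
The second choice and \eqref{eq:quantile} give $\min\{\delta_j,\delta_j^{k+2}\}\le C2^{-j/n}/p$.
Hence $\delta_j\le C(2^{-j/n}/p)^{1/(k+2)}$, and we conclude by summing over $j$.
\end{proof}

\section{Examples}\label{sec:examples}
We show that the exponents in \eqref{eq:main}, \eqref{eq:allq}, \eqref{eq:stabWeak} and \eqref{eq:stabLp} are optimal for every $d\ge2$ and $k>0$.
One shape derivative serves for all of them, so the exponents cannot be improved by letting the constants depend on $\rho$.

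Let $M=\Sph^{d-1}$ and $f=\vartheta=1$, and let $y=\arcsin\omega_d$ be the latitude.
Set
\[
\rho=\begin{cases}|y|^k,&|y|<\pi/4,\\-b|y|^k,&|y|\ge\pi/4,\end{cases}
\]
where $b>0$ is such that $\int\rho=0$.
This is the derivative at the unit ball of the functional $\Omega\mapsto\int_\Omega\rho(x/|x|)\dee x$.
It vanishes to order at most $k$ by Example \ref{ex:interface}.

The function $F(y)=\int_0^y\rho(s)\cos^{n-1}s\dee s$ is odd, is positive on $(0,\pi/2)$, vanishes at $\pi/2$ and satisfies $|F(y)|\le|y|^{k+1}$.
Let $\bar v(y)$ be the mean of $v\in\LipO(M)$ over the points of latitude $y$.
Integration by parts gives
\begin{equation}\label{eq:zonal}
\langle\rho,v\rangle=-|\Sph^{n-1}|\int_{-\pi/2}^{\pi/2}F\,\bar v'\dee y,\qquad|\bar v'|\le1,
\end{equation}
where $|\Sph^0|=2$.
Hence $g=|y|$ up to a constant.
The lower bounds below remain valid when constants are added to the directions, so we ignore their normalisation.
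Throughout, $\delta>0$ is small and $x_0$ is a point of the equator.

\subsection{Optimality of the remainder}
First let $v=|y|-\min\{y^+,\delta\}$, which is $1$-Lipschitz.
By \eqref{eq:zonal},
\[
E(v)\le C\delta^{k+2},\qquad\|v-g\|_{L^1}\ge c\delta,\qquad\|\nabla(v-g)\|_{L^1}\ge c\delta.
\]
Thus neither power $k+2$ in \eqref{eq:main} can be lowered, even if $L^{q_*}$ is replaced by $L^1$.

Next let $v=\max\{|y|,\delta-\dist(\cdot,x_0)\}$.
The function $v-g$ takes values in $[0,\delta]$, vanishes outside $B(x_0,\delta)$ and is at least $\delta/2$ on $B(x_0,\delta/4)$.
Therefore
\[
E(v)=\int\rho\,(v-g)\le C\delta^{d+k},\qquad\|v-g\|_{L^q}\ge c\delta^{1+n/q}.
\]
So $q_*$ cannot be raised and the power $d+k$ cannot be lowered.
Together, the two families show that $\alpha_q$ in \eqref{eq:allq} is optimal for every $q$.

\subsection{Optimality of the stability exponents}
Let $\xi=2n\delta^{k+1}\sin y$.
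Formula \eqref{eq:zonal} holds for $\rho+\xi$ with $\tilde F=F-2\delta^{k+1}\cos^ny$ in place of $F$.
The function $\tilde g$ of $y$ with $\tilde g'=\sign\tilde F$ is thus a minimiser.
Since $\tilde F<0$ on $(0,\delta)$, we have $(\tilde g-g)'=-2$ there.
Hence
\[
\|\tilde g-g\|_{L^\infty}\ge\delta,\qquad\|\xi\|_{L^\infty}\le C\delta^{k+1},
\]
and the exponent in \eqref{eq:stabLp} cannot exceed $1/(k+1)$.

Now let $B=B(x_0,\delta)$, let $B'$ be a ball of radius $\delta$ centred at distance $2\delta$ from $x_0$, and put $\xi=2\delta^k(1_{B'}-1_B)$.
Then $\rho+\xi<0$ on $B$.
Let $\tilde g$ be a minimiser for $\rho+\xi$ and let $m=\min_{\partial B}\tilde g$.
Replacing $\tilde g$ on $B$ by $\max\{\tilde g,m+\delta-\dist(\cdot,x_0)\}$ preserves the Lipschitz bound.
If this changed $\tilde g$, it would strictly lower the objective.
Hence $\tilde g(x_0)\ge m+\delta$.
As $g$ is minimal at $x_0$, the oscillation of $\tilde g-g$ is at least $\delta$, while
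\[
\|\xi\|_{L^p}\le C\delta^{k+n/p},\qquad\|\xi\|_*\le C\delta^{d+k}.
\]
This proves the optimality of \eqref{eq:stabWeak}, and of \eqref{eq:stabLp} for $p<n$.

\subsection{Remarks on the examples}
The power $k+2$ is not caused by a lack of smoothness.
The polynomial $\rho=\omega_d(2-(n+2)\omega_d^2)$ has only simple zeros, so that $k=1$.
Here \eqref{eq:zonal} holds with $F=\sin^2y\cos^ny$, so $g=y$, and $v=y-\min\{y^+,\delta\}$ has gap $O(\delta^3)$.
On the other hand, some bound on the order of vanishing is needed.
If $|y|^k$ is replaced by $e^{-1/|y|}$ in the definition of $\rho$, the first family above excludes every H\"older estimate.

Some questions remain.
Data which satisfy \eqref{eq:nondeg} with $k=0$ are covered by our results for every $k>0$, but we have not proved \eqref{eq:main} at the end point $k=0$.
We also do not claim that the logarithm for $p=n$ in Theorem \ref{thm:stability}, or the rates in Propositions \ref{prop:discrete} and \ref{prop:pLaplace}, are optimal.

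\end{document}
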